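# A conservation law for Gaussian MAC and sparse regression at unknown load

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the many-user Gaussian multiple-access channel when the codebooks are fixed before the number of active users is known. Under an energy constraint on each codeword, and in the limit where payload and number of users both grow, we determine every curve of per-user success probability against load that a single code can attain. The only constraint on a nonincreasing curve is that its area cannot exceed the Shannon spectral efficiency. Hence a code that is reliable up to the critical load decodes almost nobody beyond it, and no code dominates slotted ALOHA with capacity-achieving packets. The converse is an explicit inequality valid at every blocklength and payload. When separately encoded packets belong to predetermined priority classes, we also find the minimal average energy in the same limit, using a sharp dimension-free entropy power inequality.

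The same area law governs false discovery in binary sparse regression, over all designs with bounded column norms, at fixed signal-to-noise ratio and growing sparsity that is a vanishing fraction of the dimension. Every design attaining the recovery threshold has an all-or-nothing transition.

## I. INTRODUCTION

We treat two related problems. The first is the Gaussian multiple-access channel (MAC) with many users and a per-user probability of error (PUPE), introduced in [2]. Zadik, Polyanskiy and Thrampoulidis [1] showed that good codes remove almost all multi-user interference below a critical user density. Their achievability bound was later improved in [3], [4]. These works design a code for one density, whereas a random-access code must serve whatever load occurs. Must a code that is reliable up to the critical density fail above it? More generally, which curves of PUPE against load can one code attain?

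We answer both questions in the limit of large payload and many users. Let $q(S)$ be the per-user success probability at an offered load of $S$ bits per channel use. If every codeword has energy-per-bit at most $\mathcal E$, a nonincreasing curve $q$ is attainable if and only if

$$\int_0^\infty q(S)\,dS\le S^*(\mathcal E),\tag{1}$$

where $S^*(\mathcal E)$ is the largest root of $2^{2S}=1+2\mathcal ES$. The step curve of ideal coded access and the exponential curve of slotted ALOHA both meet (1) with equality. We also solve a version with power control, in which separately encoded packets are assigned in advance to classes and each class must survive a prescribed load. Orthogonal slots are optimal there at every signal-to-noise ratio.

The second problem is binary sparse regression, which [1] treats as the random-access form of the first. We allow any design matrix with bounded column norms, chosen before the sparsity is known. In the corresponding limit, (1) describes all attainable false-discovery curves. Reeves, Xu and Zadik [6] proved an all-or-nothing transition for Gaussian designs. We show that, for false discovery, optimality alone forces such a transition.

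Our converse bounds are non-asymptotic, but we prove that they are tight only in the stated limits. The matching decoders use exhaustive search.

The closest earlier work is by Minero, Franceschetti and Tse [5], who determine the symmetric throughput of layered Gaussian random access to within one bit. Their outer bound applies the chain rule along nested active sets, much like the area theorem of coding theory [7]. We use nested sets too. Their bound charges the energy of every active user, so it diverges with the load. To obtain (1) we charge only the decoded users, although this set depends on the messages and the noise. We control that dependence with Talagrand's transportation inequality [8], whose earlier uses in converses include [9], [10].

For power control we need a lower bound on the growth of interference that holds for all codebooks, including lattice codes. We prove a fixed-noise counterpart of the entropy power inequality of Artstein, Ball, Barthe and Naor [11]. One of its two ingredients adapts the variance-drop and MMSE proofs of that inequality [12], [13].

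*Notation:* $H$ denotes Shannon or differential entropy in nats, and $h$ is the binary entropy. The noise $Z$ is a standard Gaussian vector. With $\phi$ and $Q$ the standard Gaussian density and tail, put $\gamma(s)=\phi(Q^{-1}(s))$ as in [1], with $\gamma(0)=\gamma(1)=0$. The function $\gamma$ is concave. For any jointly distributed $g\sim\mathcal N(0,1)$ and $a\in[0,1]$,

$$\mathbb E[ag]\le\gamma(\mathbb Ea),\tag{2}$$

since the best $a$ of given mean is the indicator of an upper tail of $g$. Finally, $\omega(x)=\ln x-1+1/x$, which is positive for $x>1$.

## II. PROOF TECHNIQUES: ENTROPY OF SUMS IN GAUSSIAN NOISE

Suppose that codewords are added to the noise one at a time, and that we try to identify each one just after it arrives. Lemma 1 limits the expected number of successes.

**Lemma 1 (Transportation bound).** *Let $\lambda\ge1$, and let $W_1,\dots,W_J\in[M]$ be jointly independent of $Z\in\mathbb R^n$, with $\mathbb P[W_j=w\mid W_1,\dots,W_{j-1}]\le\lambda/M$. Let $\|c_j(w)\|\le b$ and $Y_j=Z+\sum_{i\le j}c_i(W_i)$. For lists $\mathcal L_j(Y_j)\subset[M]$ of size at most $\ell$, put $q_j=\mathbb P[W_j\in\mathcal L_j(Y_j)]$. Then*

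$$\sum_j\Big[q_j\ln\frac M\ell-h(q_j)-\ln\lambda\Big]\le n\ln\sigma,\tag{3}$$

*where*

$$\sigma=\sqrt{1+\frac{b^2}n\sum_jq_j}+\frac{\lambda b}n\sum_j\gamma(q_j/\lambda).$$

*Proof.* Let $D_j=1\{W_j\in\mathcal L_j(Y_j)\}$ and

$$V=Z+\sum_jD_jc_j(W_j).$$

We bound $H(V)$ from both sides.

*Lower bound.* Let $U_j$ consist of $D_j$ together with $W_j$ if $D_j=0$, and together with the position of $W_j$ in its list if $D_j=1$.

The pair $(U,V)$ determines $(W,Z)$. Indeed, adding the codewords with $D_j=0$ to $V$ gives $Y_J$. Then, for $j=J,\dots,1$, the pair $(Y_j,U_j)$ gives $W_j$ and hence $Y_{j-1}$.

On each event $\{W=w,U=u\}$, the vector $V$ is a fixed translate of $Z$. By injectivity, the density of $(U,V)$ at the image of $(w,z)$ equals the density of $(W,Z)$ at $(w,z)$. Therefore

$$H(W)+H(Z)=H(U)+H(V\mid U)\le H(U)+H(V).$$

We have $H(W)\ge J\ln(M/\lambda)$ and $H(U_j)\le h(q_j)+(1-q_j)\ln M+q_j\ln\ell$. So $H(V)-H(Z)$ is at least the left side of (3).

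*Upper bound.* Take any coupling of $V$ with $G\sim\mathcal N(0,I_n)$, and extend it to a joint law with $(W,Z)$. Let $\mathcal F_j$ be generated by $Z,W_1,\dots,W_j$, and put

$$B_j=\mathbb E[D_jc_j(W_j)\mid\mathcal F_{j-1}].$$

The vectors $D_jc_j(W_j)-B_j$ are martingale differences, orthogonal in $L^2$ to each other and to $Z$. By Cauchy–Schwarz,

$$\mathbb E\Big\langle V-\sum_jB_j,G\Big\rangle\le\sqrt n\,\sqrt{n+b^2\sum_jq_j}.$$

Next write $B_j=\frac\lambda M\sum_wa_j(w)c_j(w)$, where

$$a_j(w)=\frac M\lambda\,\mathbb P[W_j=w,D_j=1\mid\mathcal F_{j-1}]\in[0,1].$$

For each fixed $w$, the variable $\langle c_j(w),G\rangle$ is centered Gaussian with variance at most $b^2$. By (2) and concavity,

$$\mathbb E\langle B_j,G\rangle\le\frac{\lambda b}M\sum_w\gamma(\mathbb Ea_j(w))\le\lambda b\,\gamma(q_j/\lambda).$$

Thus $\mathbb E\langle V,G\rangle\le n\sigma$ for every coupling.

Talagrand's inequality [8] states that $\inf\mathbb E\|V'-G\|^2\le2D(P_{V'}\|P_G)$, where the infimum is over couplings. Taking $V'=V/\sigma$ gives

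$$\frac{\mathbb E\|V\|^2}{\sigma^2}-n\le\frac{\mathbb E\|V\|^2}{\sigma^2}+n\ln(2\pi\sigma^2)-2H(V).$$

This says that $H(V)-H(Z)\le n\ln\sigma$. ∎

The next lemma bounds from below the entropy that the individual summands contribute to a noisy sum.

**Lemma 2 (Dimension-free entropy power inequality).** *Let $X_1,\dots,X_K$ be independent, finitely supported vectors in $\mathbb R^n$. Put $X=\sum_jX_j$, $Y=X+Z$ and $P=\mathbb E\|X-\mathbb EX\|^2$. For every $x>1$,*

$$2\sum_jI(X_j;Y)-\frac P{x^2}\ \ge\ \frac{(x-1)^2}{x^2\omega(x)}\Big(2I(X;Y)-\frac Px\Big).\tag{4}$$

*Remark 1.* For $P>0$, define an effective dimension $d$ by $I(X;Y)=\frac d2\ln(1+P/d)$. Taking $x=1+P/d$ gives

$$\sum_jI(X_j;Y)\ge\frac{dP}{2(d+P)}.$$

Equality is approached by many i.i.d., finely quantized, isotropic Gaussian summands in $\mathbb R^d$.

*Proof.* Center the $X_j$. For $s\in[0,1]$ put

$$Y_s=\sqrt sX+Z,\qquad e=X-\mathbb E[X\mid Y_s],\qquad\delta_j=\mathbb E[e\mid Y_s,X_j].$$

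Let $m(s)=\mathbb E\|e\|^2$ and $\Delta(s)=\sum_j\mathbb E\|\delta_j\|^2$. We use the known identities [14], [15]

$$2I(X;Y)=\int_0^1m(s)\,ds,\qquad m'(s)=-\mathbb E\|\mathrm{Cov}(X\mid Y_s)\|_F^2.$$

Revealing $X_j$ lowers the mean-square error by $\mathbb E\|\delta_j\|^2$. Since $I(X_j;Y)=I(X;Y)-I(X;Y\mid X_j)$, we get $2\sum_jI(X_j;Y)=\int_0^1\Delta$. We now bound $\Delta$ in two ways.

First, $m=\mathbb E\langle e,X\rangle=\sum_j\mathbb E\langle\delta_j,X_j\rangle$. Expanding $\sum_j\mathbb E\|\delta_j-gX_j\|^2\ge0$ gives, for every real $g$,

$$\Delta\ge2gm-g^2P.\tag{5}$$

Second, apply the Efron–Stein inequality [16] to $e$ as a function of the independent arguments $X_1,\dots,X_K,Z$. The vector $e-\delta_j$ is the error in estimating $X-X_j$ from $\sqrt s(X-X_j)+Z$, so it does not depend on $X_j$. The term for $X_j$ is therefore at most $\mathbb E\|\delta_j\|^2$. The Jacobian of $e$ in $Z$ is $-\sqrt s\,\mathrm{Cov}(X\mid Y_s)$. By the Gaussian Poincaré inequality [16], the term for $Z$ is at most $-sm'$. Hence $m\le\Delta-sm'$, that is,

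$$\Delta\ge(sm)'.\tag{6}$$

To combine the bounds, let $\kappa=(x-1)^2/(x^2\omega(x))$ and

$$g(s)=\frac1{1+(x-1)s},\qquad z=1-g,\qquad u(s)=\kappa\,\frac{-\ln(1-z)-z}{z^2}.$$

The power series in $z$ shows that $u$ is positive and increasing, and $u(1)=1$. From $sz'=z(1-z)$ we obtain $su'+2gu=\kappa$. Also $dz=(x-1)g^2ds$, so

$$\int_0^1ug^2\,ds=\frac\kappa{x-1}\Big[\frac{(1-z)\ln(1-z)}z\Big]_{0}^{1-1/x}=\kappa\,\frac{x-1-\ln x}{(x-1)^2}=\frac\kappa x-\frac1{x^2}.$$

Weight (5) by $u$ and (6) by $1-u$, and integrate. The boundary terms in the integration by parts vanish, leaving

$$\int_0^1\Delta\ \ge\ \int_0^1(2gu+su')\,m-P\int_0^1ug^2=2\kappa I(X;Y)-P\Big(\frac\kappa x-\frac1{x^2}\Big).$$

This is (4). ∎

For achievability, a standard union and Chernoff bound of the kind used in [1], [2] suffices.

**Lemma 3 (Gaussian codebooks).** *Fix $\mathcal E_0$ and $0<\rho<S^*(\mathcal E_0)$. Let $k,m,d\to\infty$ with $km/d\to\rho$ and $p=O(2^km)$. Draw $A_1,\dots,A_p$ i.i.d. from $\mathcal N(0,vI_d)$, where $v=2k\mathcal E_0/d$, and write $A_R=\sum_{i\in R}A_i$. Let $Y=A_T+Z$ for a fixed set $T$ with $m\le|T|\le(1+o(1))m$. If $\hat T$ minimizes $\|Y-A_{\hat T}\|$ over sets of size $m$, then $|\hat T\setminus T|/m\to0$ in probability.*

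*Proof.* Fix $\delta,\eta\in(0,1)$. Since $|T|=o(d)$, chi-square concentration and a union bound show that, with probability tending to one,

$$1-\eta\le\frac{\|Z+A_R\|^2}{d(1+v|R|)}\le1+\eta\quad\text{for all }R\subset T.$$

Work on this event. Since $v(|T|-m)\to0$, every $m$-subset of $T$ eventually has squared residual at most $(1+2\eta)d$. So does $\hat T$.

Consider a candidate that omits $R\subset T$ and adds $R'\subset T^c$. Then $t=|R'|\le|R|$. Conditionally on $Z$ and the columns in $T$, the probability that its squared residual is at most $(1+2\eta)d$ is bounded by

$$e^{(1+2\eta)d/2}\,\mathbb Ee^{-\|Z+A_R-A_{R'}\|^2/2}=\frac{e^{(1+2\eta)d/2}}{(1+vt)^{d/2}}\,e^{-\frac{\|Z+A_R\|^2}{2(1+vt)}}\le\frac{e^{3\eta d/2}}{(1+vt)^{d/2}}.$$

For $\delta m\le t\le m$ there are at most $2^{|T|}(ep/t)^t\le2^{kt}e^{o(d)}$ candidates. With $s=kt/d$, their total probability is at most

$$\exp\Big\{d\Big[s\ln2-\tfrac12\ln(1+2\mathcal E_0s)+\tfrac32\eta+o(1)\Big]\Big\}.$$

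Here $s$ stays in a compact subset of $(0,S^*(\mathcal E_0))$. For small $\eta$ the bracket is uniformly negative, and we may sum over $t$. ∎

## III. MULTIPLE-ACCESS CHANNEL

### A. Problem formulation

There are $N$ registered users. User $j$ has $M=2^k$ codewords $c_j(w)\in\mathbb R^n$, subject to the energy constraint of [1]:

$$\|c_j(w)\|^2\le b^2=2k\mathcal E.\tag{7}$$

A uniformly random set $\mathcal A$ of $K$ users is active, with independent uniform messages. The receiver knows $\mathcal A$ and observes

$$Y=\sum_{j\in\mathcal A}c_j(W_j)+Z.$$

The codebooks depend on neither $\mathcal A$ nor $K$. Let $q_K$ be one minus the PUPE of the optimal decoder. It is nonincreasing in $K$, because the receiver can simulate an additional user.

Put $\nu=n/k$, so that $K=S\nu$ users offer $S$ bits per channel use. Limits are taken along any sequence with

$$k\to\infty,\qquad\nu\to\infty,\tag{8}$$

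and, in this section, with $N/\nu\to\infty$ and $\ln N=o(n)$. The payload may grow arbitrarily slowly with $n$.

A *profile* is a nonincreasing function $q:(0,\infty)\to[0,1]$. It is *achievable at $\mathcal E$* if some sequence of codes satisfying (7) has

$$\int_0^{\bar S}\big(q(S)-q_{\lceil S\nu\rceil}\big)_+\,dS\to0\quad\text{for every }\bar S<\infty.\tag{9}$$

### B. The conservation law

**Theorem 4 (Area-MAC).**

*(a) For any code satisfying (7) and any $J\le N$, put $\mu=J/n$ and $\theta=\frac1J\sum_{K\le J}q_K$. Then*

$$\theta\mu\ln M-\mu h(\theta)\le\ln\Big(\sqrt{1+b^2\theta\mu}+b\mu\gamma(\theta)\Big).\tag{10}$$

*(b) In the limit (8), a profile is achievable at $\mathcal E$ if and only if it satisfies (1).*

*(c) In the same limit, if codes satisfying (7) have $q_{\lceil S\nu\rceil}\to1$ for all $S<S^*(\mathcal E)$, then $q_{\lceil S\nu\rceil}\to0$ for all $S>S^*(\mathcal E)$.*

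*Remark 2.* In [1], Gordon's lemma produces the quantity $\sqrt{1+b^2\theta\mu}-b\mu\gamma(\theta)$ in an achievability bound for Gaussian codebooks. Inequality (10) has the same expression with the opposite sign, and holds for every codebook.

*Proof.* (a) Order the users uniformly at random and condition on the order. Apply Lemma 1 with $\lambda=\ell=1$, taking $\mathcal L_j$ to be the optimal estimate of the $j$th user's message when the first $j$ users are active. Averaged over the order, its success probability is $q_j$. The left side of (3) is convex in the success probabilities and the right side is concave. Jensen's inequality, over the order and then over $j$, gives (10).

(b) *Necessity.* Take $J=\lceil\bar S\nu\rceil$ and $a=\nu^{-1}\sum_{K\le J}q_K=k\theta\mu$. Then $\mu=O(1/k)$ and $b\mu=O(k^{-1/2})$, so (10) gives

$$a\ln2\le\tfrac12\ln(1+2\mathcal Ea)+O(k^{-1/2}).$$

Consequently, for every $\bar S$,

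$$\limsup\int_0^{\bar S}q_{\lceil S\nu\rceil}\,dS\le S^*(\mathcal E).\tag{11}$$

Together with (9), this yields (1).

*Sufficiency.* Write $S^*=S^*(\mathcal E)$. The case $S^*=0$ is trivial, so assume $S^*>0$. Fix an integer $C$ and $\eta\in(0,1)$, and choose $\mathcal E_0<\mathcal E$ with $S^*(\mathcal E_0)=(1-\eta)S^*$. For $c\in[C]$ put

$$S_c=\sup\{S:q(S)\ge c/C\},\qquad\sup\emptyset=0.$$

Then $\frac1C\sum_cS_c\le\int q\le S^*$.

Split the users evenly into $C$ groups. Give group $c$ its own slot of $\lfloor nS_c/(CS^*)\rfloor$ channel uses, with Gaussian codebooks of energy-per-bit $\mathcal E_0$. Groups with $S_c=0$ stay silent. Since $\ln(NM)=o(n)$, all codewords satisfy (7) with probability tending to one.

At load $S$, each group has $(1+o(1))S\nu/C$ active users in probability. The load within slot $c$ therefore tends to $SS^*/S_c$. If $S<(1-\eta)S_c$, Lemma 3 applies to the codewords of the active users in that group. For each user, output one of its messages in $\hat T$, if there is one. At most $2|\hat T\setminus T|$ users are in error.

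So, for all but finitely many $S$, the fraction decoded correctly is at least $q(S/(1-\eta))-1/C-o(1)$ in probability. By bounded convergence, the codebook average of the integral in (9) is at most $\eta S^*+\bar S/C+o(1)$. Some deterministic code satisfying (7) meets the same bound. Finally, let $\bar S\to\infty$, $C/\bar S\to\infty$ and $\eta\to0$ slowly enough along the sequence.

(c) For $S>S^*$, the hypothesis and monotonicity give

$$\int_0^Sq_{\lceil s\nu\rceil}\,ds\ge S^*-o(1)+(S-S^*)\,q_{\lceil S\nu\rceil}.$$

Now use (11). ∎

### C. Priority classes with power control

We now drop (7), so that traffic which must survive heavy loads may be given more energy.

There are $C$ classes of $k$-bit packets, fixed in advance. Class $c$ has $\pi_cN>0$ packets, and each user holds at most one of them. A class can thus be a group of users, or one layer of every user's data. Each packet has an independent uniform message and its own codebook. An active user sends the sum of its codewords. Let $\bar b^2=2k\bar{\mathcal E}$ be the energy of this sum, averaged over users and messages.

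In this subsection, *density* $\mu$ means that each user is active independently with probability $\mu n/N$. The receiver again knows the active set. Given $0<\mu_1\le\dots\le\mu_C\le N/n$, we require the transmitted packets of class $c$ to have average error probability at most $\epsilon$ at density $\mu_c$.

**Theorem 5 (Power control).** *Suppose $R=(1-\epsilon)\ln M-h(\epsilon)>0$. Every such code satisfies*

$$\bar b^2\ge\min_\alpha\sum_c\frac{\alpha_c}{\mu_c}\Big(e^{2\pi_c\mu_cR/\alpha_c}-1\Big),\tag{12}$$

*where $\alpha$ ranges over positive vectors summing to one. In the limit (8), with $\mu_c=S_c/k$ and with $S_c$, $\pi_c$ and $\epsilon\in(0,1)$ fixed, the least possible $\bar{\mathcal E}$ converges to*

$$\min_\alpha\sum_c\frac{\alpha_c}{2S_c}\Big(2^{2(1-\epsilon)\pi_cS_c/\alpha_c}-1\Big).\tag{13}$$

*This limit is attained by giving each class its own slot.*

*Proof.* Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,N/n]$. User $j$ is active at density $\mu$ when $\xi_j\le\mu$.

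For $t\in[0,N/n]^C$, form an auxiliary system in which user $j$ sends its class-$c$ packet when $\xi_j\le t_c$. Let $nF(t)$ be the mutual information between its total input and its output, conditional on $\xi$. The expected conditional variance of the total input is $nP(t)$, where $P(t)=\sum_ct_cP_c$ and $NP_c$ is the sum of the variances of the class-$c$ codewords. Note that $\sum_cP_c\le\bar b^2$. For $x>1$ define

$$\Gamma(t,x)=\frac{2F(t)-P(t)/x}{\omega(x)}.$$

We establish three properties.

*(i) $\Gamma\le1$.* The maximum entropy bound and the tangent to the logarithm at $x$ give $2F\le\ln(1+P)\le\omega(x)+P/x$.

*(ii) With $x_s=1+s(x-1)$, the function $s\mapsto\Gamma(st,x_s)$ is nondecreasing for $s>0$, as long as $st\in[0,N/n]^C$.*

Call user $j$ present if $\xi_j\le s\max_ct_c$. The probability of presence is proportional to $s$. Given presence, the law of the set of packets sent does not depend on $s$. Removing the input $X_j$ of user $j$ lowers the mutual information by $I(X_j;Y)$, for each fixed $\xi$. Since $F$ is multilinear in the presence probabilities,

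$$s\,\partial_s\,nF(st)=\sum_jI(X_j;Y\mid\xi).$$

Let $f(s)=2F(st)-P(st)/x_s$. Differentiating, and averaging Lemma 2 over $\xi$, we find

$$sf'(s)=2s\,\partial_sF(st)-\frac{P(st)}{x_s^2}\ge\frac{(x_s-1)^2}{x_s^2\,\omega(x_s)}\,f(s).$$

Since $s\,\partial_s\omega(x_s)=(x_s-1)^2/x_s^2$, the ratio $f(s)/\omega(x_s)$ is nondecreasing.

*(iii) Suppose $t_c=0$ and $t_i\le\mu_c$ for all $i$. Raising $t_c$ to $\mu_c$ increases $F$ by at least $\pi_c\mu_cR$.*

Given $\xi$, the increase in mutual information equals the information between the added messages and the new output. These messages are independent, so it is at least the sum of their individual informations. The actual output at density $\mu_c$ is obtained by adding further independent codewords, which can only lower each term. On average $\pi_c\mu_cn$ packets are added. Fano's inequality and convexity give the claim.

Now fix $\tau>0$ and define $x_c>1$ by

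$$x_c\,\omega(x_c)=x_c\ln x_c-x_c+1=\tau\mu_c.$$

The function $x\omega(x)$ is increasing and convex on $[1,\infty)$ and vanishes at $1$. Hence both $x_c$ and $\mu_c/(x_c-1)$ are nondecreasing in $c$. Put

$$t^{(c)}_i=\mu_i\,\frac{x_c-1}{x_i-1}\quad(i\le c),\qquad t^{(c)}_i=0\quad(i>c).$$

All entries of $t^{(c)}$ are at most $\mu_c$. For $c\ge2$, we pass from $(t^{(c-1)},x_{c-1})$ to $(t^{(c)},x_c)$ in two moves. First scale as in (ii) by $(x_c-1)/(x_{c-1}-1)\ge1$, and then add class $c$ as in (iii). For $c=1$ we start from $\Gamma(0,x_1)=0$ and use only (iii). Summing the increments and applying (i) gives

$$1\ge\sum_c\frac{\mu_c(2\pi_cR-P_c/x_c)}{\omega(x_c)}=\frac1\tau\sum_c(2\pi_cRx_c-P_c).\tag{14}$$

Set $\alpha_c=2\pi_c\mu_cR/\ln x_c$. As $\tau$ runs over $(0,\infty)$, the sum $\sum_c\alpha_c$ decreases continuously from $\infty$ to $0$. Choose $\tau$ so that it equals one. Then

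$$\tau=\sum_c\frac{\alpha_c}{\mu_c}(x_c\ln x_c-x_c+1),$$

and (14) becomes $\sum_cP_c\ge\sum_c\frac{\alpha_c}{\mu_c}(x_c-1)$. This proves (12). Dividing by $2k$ gives the lower bound (13) in the limit.

For achievability, silence a fraction $\epsilon'<\epsilon$ of each class and give class $c$ a slot of $\lfloor\alpha_cn\rfloor$ channel uses. At density $\mu_c$, the load within this slot tends to $\rho_c=(1-\epsilon')\pi_cS_c/\alpha_c$. By Lemma 3, any energy-per-bit above $(2^{2\rho_c}-1)/(2\rho_c)$ gives the remaining packets vanishing error probability. Averaging the energies and letting $\epsilon'\uparrow\epsilon$ yields (13). ∎

### D. Discussion

Items a)–c) concern the limit (8) under the constraint (7).

*a) Earlier converse bounds:* The Fano bound of [1], [2] gives $Sq(S)\le\frac12\log_2(1+2\mathcal ES)$. The chain-rule argument of [5, Prop. 11] improves this to

$$\int_0^Sq\le\tfrac12\log_2(1+2\mathcal ES).$$

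Both allow a profile equal to one up to $S^*$ and to $\mathcal E/((1+2\mathcal ES)\ln2)$ afterwards. That tail has infinite area. Theorem 4 shows that the tail must be zero.

*b) ALOHA:* Consider $T$-fold slotted ALOHA [17] with slots slightly longer than $Tk/S^*$. A capacity-achieving code resolves up to $T$ users in a slot, so the limiting profile is

$$q(S)=\mathbb P[\mathrm{Poisson}(TS/S^*)\le T-1].$$

Its area is exactly $S^*$ for every $T\ge1$. Any code that improves on it over one interval of loads must do worse at other loads. Increasing $T$ moves the same area toward the step profile of ideal coded access.

*c) Uncertain load:* Suppose we want throughput $Sq(S)\ge r$ for all $S\in[S_0,\Lambda S_0]$. The smallest such profile is $r/\max(S,S_0)$ on $(0,\Lambda S_0]$, which has area $r(1+\ln\Lambda)$. The best guarantee is therefore

$$r=\min\Big\{S_0,\ \frac{S^*}{1+\ln\Lambda}\Big\}.$$

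The practical densities estimated in [1, Remark 3] span a factor $\Lambda=10$. Over a range of that width, no code can guarantee a throughput above $0.31\,S^*$.

*d) What remains open:* We do not determine the exact region at fixed $k$. Theorem 5 also does not cover joint encoding of a user's layers, or arbitrary profiles under an average energy constraint without predetermined classes.

## IV. SPARSE LINEAR REGRESSION

Let $X\in\mathbb R^{n\times p}$ be any matrix with columns of norm at most $b$. We observe $Y=X\beta+Z$, where $\beta$ is uniform among binary vectors of weight $K$. The estimator knows $X$ and $K$ and, as in [1], outputs a binary vector of weight $K$. Let $1-q_K$ be the least possible expected false-discovery rate (FDR).

For limits we use (8) with $p=\lceil2^k\nu\rceil$ and $b^2=2k\mathcal E$. At sparsity $K=\lceil S\nu\rceil$ we then have $K\to\infty$ and $p/K\sim2^k/S\to\infty$, while the signal-to-noise ratio $Kb^2/n$ tends to $2\mathcal ES$. Achievable profiles are defined by (9), with one design serving all $K$.

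### A. Result

**Theorem 6 (Area-Regression).**

*(a) For any such design and any $J<p/2$, put*

$$\mu=\frac Jn,\qquad\lambda=\frac{p-J}{p-2J},\qquad\theta=\frac1J\sum_{j\le J}\ \max_{j\le K\le J}q_K.$$

*Then*

$$\theta\mu\ln\frac{p-J}J-\mu h(\theta)-\mu\ln\lambda\le\ln\Big(\sqrt{1+b^2\theta\mu}+\lambda b\mu\,\gamma(\theta/\lambda)\Big).\tag{15}$$

*(b) In the limit above, a profile is achievable if and only if it satisfies (1).*

*(c) In the same limit, suppose a sequence of designs has FDR tending to zero for every $S<S^*(\mathcal E)$. Then, for every $S>S^*(\mathcal E)$, the FDR of every estimator tends to one.*

*Proof.* (a) Draw $2J$ column indices uniformly without replacement. Call the first $J$ the reserve, and denote the others by $W_1,\dots,W_J$. Condition on the reserve.

For each $j$, let $K(j)$ maximize $q_K$ over $j\le K\le J$. To form $\mathcal L_j$, add the first $K(j)-j$ reserve columns to $Y_j$, run the optimal estimator for sparsity $K(j)$, and discard any reserve indices from its output.

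Before conditioning, this estimator faces a uniformly random support of size $K(j)$, and $W_j$ is a uniform element of that support. Its average success probability is therefore $q_{K(j)}$. Lemma 1 applies with alphabet size $p-J$, list size $J$ and the stated $\lambda$. Jensen's inequality gives (15), as in Theorem 4.

(b), (c) For $J=\lceil\bar S\nu\rceil$ we have $\lambda\to1$ and $\ln((p-J)/J)=k\ln2+O(1)$. Hence (15) gives

$$\limsup\frac1\nu\sum_{j\le J}\ \max_{j\le K\le J}q_K\le S^*(\mathcal E).$$

This proves necessity in (b). Under the hypothesis of (c), and for $\bar S>S^*$, the normalized sum is at least $S^*+(\bar S-S^*)q_J-o(1)$. So $q_J\to0$.

For sufficiency in (b), use the construction of Theorem 4, splitting the columns evenly into $C$ groups. Put $m=\lfloor K/C-K^{2/3}\rfloor$. With probability tending to one, each group contains between $m$ and $m+3K^{2/3}$ support indices. Apply Lemma 3 in each slot with $S<(1-\eta)S_c$, and pad the union of the estimates to size $K$. The fraction recovered is at least $q(S/(1-\eta))-1/C-o(1)$ in probability, for all but finitely many $S$. Since $\ln p=o(n)$, the norm constraint holds with probability tending to one, and we choose deterministic designs as before. ∎

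### B. Comparison to Gaussian designs and earlier converses

The replica prediction discussed in [1] has a jump for i.i.d. Gaussian designs. For that ensemble, [6] proves an all-or-nothing transition in mean-square error when $K\le p^{1/2-\delta}$ and the signal-to-noise ratio is large, using a conditional second-moment computation. Theorem 6(c) concerns FDR and assumes no distribution on the design. It holds at every fixed signal-to-noise ratio and for any growth with $K\to\infty$ and $K=o(p)$.

The rate-distortion converse in [1] shows that some errors must occur above the threshold, but it still permits recovery of a constant fraction of the support. Theorem 6(b) shows that suitable designs do recover such a fraction. By (1), the area they gain above $S^*$ is at most the area they give up below it.
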